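\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{examp}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\ox}{\overline{x}}
\newcommand{\oy}{\overline{y}}
\newcommand{\oz}{\overline{z}}
\newcommand{\ow}{\overline{w}}
\newcommand{\op}{\overline{p}}

\begin{document}

\begin{center}
\textbf{A DIRECT PROOF OF THE CALCULUS RULES FOR TANGENT SETS\\
AND SET-VALUED DERIVATIVES UNDER METRIC SUBREGULARITY}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent{\small\textbf{Abstract:} We give short, self-contained proofs of the
sum rule of Durea and Strugariu for derivatives of set-valued maps and of their
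theorem on Bouligand and Ursescu tangent sets. Metric subregularity says that a
sequence which solves an equation up to $o(t_n^2)$ may be assumed to solve it
exactly. Together with Taylor's formula, this gives each theorem in a few lines,
for both orders at once and with no intermediate calculus of tangent sets.
Completeness and closedness are not needed, and the inner map in the second
order sum rule may be nonlinear.}

\section{Introduction}

Primal optimality conditions are written in terms of tangent sets and of the
derivatives which these sets define for set-valued maps. To use them, one needs
rules which express such objects through the data of the problem. Rules of this
kind under metric regularity type conditions are classical: see
\cite[Chapter 4]{AF}, \cite{Com} and \cite[Section 3.2]{BS}.

Durea and Strugariu \cite{DS} obtained first and second order rules in Banach
spaces under metric subregularity, without compactness. Their main calculus
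result, \cite[Theorem 3.7]{DS}, concerns the derivatives of $F_1+F_2\circ f$. It
rests on \cite[Theorem 3.1]{DS}, which consists of six relations for the tangent
sets to $D\cap f^{-1}(E)$. The latter theorem is proved by separate estimates of
difference quotients at the two orders. For the former, the graph of the sum is
written as a linear image of the intersection of a product with an inverse
image. A tangent rule is then applied to each of these operations, once at each
order.

Several parts of this calculus have other proofs. Bivas, Krastanov and Ribarska
\cite[Proposition 4.1]{BKR} treat the first order case in which $f$ is the
identity. Gfrerer, Ye and Zhou \cite[Proposition 5]{GYZ} treat second order
Bouligand sets for $D=X$ in finite dimensions, by taking lower limits of rescaled
distance functions. They need only directional subregularity, a condition which
they trace to Penot, and they also obtain a distance estimate that we do not
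consider. See also \cite[Section 4]{MMS}, and \cite{Pen} for higher order tangent
sets. The route through image and inverse image rules is used again in Benko's
chain rule for graphical derivatives \cite[Section 4.2]{Ben}.

Here we work with the expansions of sequences and never form an intermediate
tangent set. Expansions can be paired, added and composed with $f$, so products
and images need no rules. What remains is to make two sequences with the same
expansion equal, and this is what subregularity does. The first order statements
are the second order ones in the direction zero.

The ingredients are known. Replacing an approximate solution by a nearby exact
one goes back to Lyusternik, and it is also the central step in
\cite[Theorem 3.1]{DS}. Working along a fixed sequence of steps is the idea of
the sequential tangent sets in \cite[Section 3.2]{BS}. The identity
(\ref{zero}) below is recorded in \cite[Remark 2.6]{DS}. Direct arguments with
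sequences also occur in the calculus of Studniarski derivatives, in \cite{AK} and
in later work of Anh. Our contribution is the simplification obtained by
combining them. For the tangent sets, it reduces the proof to its central step,
performed once. For the sum rule, it removes the whole reduction to tangent set
calculus, and with it the linearity assumption at second order.

Section 2 contains the definitions and two elementary lemmas. Section 3 proves
the two theorems, independently of each other. Section 4 deduces the rules for
perturbation maps, and Section 5 compares the proofs. Results of \cite{DS} are
numbered as in the arXiv version.

\section{Preliminaries and two lemmas}

All spaces are real normed spaces, and products carry the sum norm. We write
$d(x,S)$ for the distance from $x$ to $S$ and $\Gr F$ for the graph of a
set-valued map $F$. The notation $(t_n)\downarrow0$ means that $t_n>0$ and
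$t_n\to0$. When such a sequence is given, we abbreviate
\[
x_n\sim(\ox,h,u)\qquad\text{for}\qquad x_n=\ox+t_nh+t_n^2u+o(t_n^2).
\]

\begin{df}
Let $\ox\in S\subset X$ and $h\in X$. A vector $u$ belongs to the second order
Bouligand tangent set $T_B^2(S,\ox,h)$ if for \emph{some} $(t_n)\downarrow0$
there are $x_n\in S$ with $x_n\sim(\ox,h,u)$. It belongs to the second order
Ursescu tangent set $T_U^2(S,\ox,h)$ if this holds for \emph{every}
$(t_n)\downarrow0$. The first order cones $T_B(S,\ox)$ and $T_U(S,\ox)$ are
defined in the same way, with $x_n=\ox+t_nu+o(t_n)$.
\end{df}

It makes no difference to require $x_n\in S$ only for large $n$, since finitely
many terms can be replaced by $\ox$. As $(t_n)\mapsto(t_n^2)$ is a bijection of
the set of positive null sequences,
\begin{equation}\label{zero}
T_\ast(S,\ox)=T_\ast^2(S,\ox,0),\qquad \ast\in\{B,U\}.
\end{equation}

\begin{df}
Let $g:W\to V$ and $\ow\in M\subset W$, with $g(\ow)=0$. The map $g$ is
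metrically subregular at $(\ow,0)$ with respect to $M$ if there is $\mu>0$ such
that
\[
d(w,M\cap g^{-1}(0))\le\mu\|g(w)\|\qquad\text{for all $w\in M$ near $\ow$.}
\]
\end{df}

\begin{lm}\label{exact}
Let $g$ be metrically subregular at $(\ow,0)$ with respect to $M$, and let
$(t_n)\downarrow0$. If $w_n\in M$, $w_n\to\ow$ and $g(w_n)=o(t_n^2)$, then there
are $w_n'\in M$ with $g(w_n')=0$ and $w_n'-w_n=o(t_n^2)$.
\end{lm}

\begin{proof}
The set $N=M\cap g^{-1}(0)$ contains $\ow$. Choose $w_n'\in N$ with
$\|w_n'-w_n\|\le d(w_n,N)+t_n^3$. For large $n$ this is at most
$\mu\|g(w_n)\|+t_n^3=o(t_n^2)$.
\end{proof}

A change of size $o(t_n^2)$ preserves the relation $\sim$ in every component. So,
as far as membership in $M$ and expansions are concerned, \emph{we may assume
that $g(w_n)=0$.}

For $f$ Fr\'echet differentiable at $\ox$ and a direction $h$, we write throughout
\begin{equation}\label{Aq}
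A=\nabla f(\ox),\qquad q=\tfrac12\nabla^2f(\ox)(h,h).
\end{equation}
If $h=0$, we set $q=0$, whether or not the second derivative exists.

\begin{lm}\label{taylor}
Let $f$ be Fr\'echet differentiable at $\ox$, and twice Fr\'echet differentiable
at $\ox$ if $h\ne0$. If $x_n\sim(\ox,h,u)$, then $f(x_n)\sim(f(\ox),Ah,Au+q)$.
\end{lm}

\begin{proof}
Put $\delta_n=x_n-\ox$, so that $A\delta_n=t_nAh+t_n^2Au+o(t_n^2)$. If $h=0$,
then $\delta_n=O(t_n^2)$, whence $f(x_n)-f(\ox)-A\delta_n=o(t_n^2)$. If $h\neq0$,
then $\delta_n/t_n\to h$, and Taylor's formula gives
\[
f(x_n)-f(\ox)-A\delta_n
=\tfrac12\nabla^2f(\ox)(\delta_n,\delta_n)+o(\|\delta_n\|^2)
=t_n^2q+o(t_n^2).\qedhere
\]
\end{proof}

\section{Calculus of tangent sets and of derivatives of sums}

In this section $(i,j,k)$ is any of the three triples
\[
(B,U,B),\qquad(U,B,B),\qquad(U,U,U).
\]
The first theorem contains all six relations of \cite[Theorem 3.1]{DS}.

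\begin{thm}\label{sets}
Let $D\subset X$, $E\subset Y$, $f:X\to Y$ and $\ox\in S:=D\cap f^{-1}(E)$.
Assume that $f$ is Fr\'echet differentiable at $\ox$ and that $g(x,y)=f(x)-y$ is
metrically subregular at $((\ox,f(\ox)),0)$ with respect to $D\times E$. Then
\begin{equation}\label{s1}
T_i(D,\ox)\cap A^{-1}\bigl(T_j(E,f(\ox))\bigr)\subset T_k(S,\ox).
\end{equation}
If $f$ is twice Fr\'echet differentiable at $\ox$, then for every $h\in X$,
\begin{equation}\label{s2}
T_i^2(D,\ox,h)\cap A^{-1}\bigl(T_j^2(E,f(\ox),Ah)-q\bigr)\subset T_k^2(S,\ox,h).
\end{equation}
For $i=j=k=U$, both inclusions are equalities.
\end{thm}

\begin{proof}
By (\ref{zero}), relation (\ref{s1}) is (\ref{s2}) with $h=0$, a case in which
Lemma \ref{taylor} needs no second derivative. So let $u$ belong to the left side
of (\ref{s2}). If $k=B$, take the sequence $(t_n)$ supplied by the one Bouligand
set on that side; if $k=U$, take any $(t_n)\downarrow0$. There are $x_n\in D$ and
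$y_n\in E$ with
\[
x_n\sim(\ox,h,u),\qquad y_n\sim(f(\ox),Ah,Au+q).
\]
By Lemma \ref{taylor}, $f(x_n)-y_n=o(t_n^2)$. By Lemma \ref{exact}, applied to
the pairs $(x_n,y_n)$, we may assume that $f(x_n)=y_n$. Then $x_n\in S$, so
$u\in T_k^2(S,\ox,h)$.

Conversely, if $x_n\in S$ and $x_n\sim(\ox,h,u)$, then $x_n\in D$ and
$y_n:=f(x_n)\in E$ have the displayed expansions, by Lemma \ref{taylor}. This
gives the equalities.
\end{proof}

\begin{df}
Let $F:X\rightrightarrows Y$, $(\ox,\oy)\in\Gr F$, $(h,y)\in X\times Y$ and
$\ast\in\{B,U\}$. The first and second order derivatives of $F$ are the
set-valued maps from $X$ to $Y$ with graphs
\begin{align*}
\Gr D_\ast F(\ox,\oy)&=T_\ast(\Gr F,(\ox,\oy)),\\
\Gr D_\ast^2F((\ox,\oy),(h,y))&=T_\ast^2(\Gr F,(\ox,\oy),(h,y)).
\end{align*}
The map $F$ is proto-differentiable at $(\ox,\oy)$ if its two first order
derivatives coincide. It is second order proto-differentiable at $(\ox,\oy)$ in
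the direction $(h,y)$ if its two second order derivatives coincide.
\end{df}

We come to the sum rule. Its proof does not use Theorem \ref{sets}.

\begin{thm}\label{sum}
Let $F_1:X\rightrightarrows Y$, $F_2:Z\rightrightarrows Y$, $f:X\to Z$ and
$H=F_1+F_2\circ f$. Let $\oy_1\in F_1(\ox)$ and $\oy_2\in F_2(f(\ox))$. Assume
that $f$ is Fr\'echet differentiable at $\ox$ and that $g(a,b,c,e)=f(a)-c$ is
metrically subregular at $((\ox,\oy_1,f(\ox),\oy_2),0)$ with respect to
$\Gr F_1\times\Gr F_2$.

(i) For every $u\in X$,
\[
D_iF_1(\ox,\oy_1)(u)+D_jF_2(f(\ox),\oy_2)(Au)\subset D_kH(\ox,\oy_1+\oy_2)(u).
\]

(ii) If $f$ is twice Fr\'echet differentiable at $\ox$, then for all $h,u\in X$
and $y_1,y_2\in Y$,
\begin{multline*}
D_i^2F_1((\ox,\oy_1),(h,y_1))(u)+D_j^2F_2((f(\ox),\oy_2),(Ah,y_2))(Au+q)\\
\subset D_k^2H((\ox,\oy_1+\oy_2),(h,y_1+y_2))(u).
\end{multline*}

In particular, each inclusion holds with $i=j=k=B$ if $F_1$ or $F_2$ is
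proto-differentiable, of the corresponding order, at the point and in the
direction displayed.
\end{thm}

\begin{proof}
By (\ref{zero}), part (i) is part (ii) with $h=0$ and $y_1=y_2=0$, and again no
second derivative is needed in that case. Take $v_1$ in the first summand of (ii)
and $v_2$ in the second. If $k=B$, take the sequence $(t_n)$ supplied by the
Bouligand summand; if $k=U$, take any $(t_n)\downarrow0$. There are
$(a_n,b_n)\in\Gr F_1$ and $(c_n,e_n)\in\Gr F_2$ with
\begin{align*}
a_n&\sim(\ox,h,u), & b_n&\sim(\oy_1,y_1,v_1),\\
c_n&\sim(f(\ox),Ah,Au+q), & e_n&\sim(\oy_2,y_2,v_2).
\end{align*}
By Lemma \ref{taylor}, $f(a_n)-c_n=o(t_n^2)$. By Lemma \ref{exact}, applied to
$(a_n,b_n,c_n,e_n)$, we may assume that $f(a_n)=c_n$. Then
\[
b_n+e_n\in H(a_n),\qquad b_n+e_n\sim(\oy_1+\oy_2,\,y_1+y_2,\,v_1+v_2),
\]
so $v_1+v_2$ belongs to the right side of (ii). The last assertion follows
because proto-differentiability makes one Bouligand summand equal to the Ursescu
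one.
\end{proof}

\begin{rmk}
To recover \cite[Theorem 3.7]{DS}, take $Z=X$ and, in (ii), take $f$ linear and
continuous, so that $A=f$ and $q=0$. The statement of part (ii) in the arXiv
version has two misprints; the assertion proved there is the one just obtained.
First, the proto-differentiability of $F_2$ is meant at $f(\ox)$, not at $\ox$.
Second, the direction on the right side must be $(h,y_1+y_2)$, not
$(f(h),y_1+y_2)$.

The second correction is necessary. On $\mathbb{R}$, let $f(a)=2a$,
$F_1(a)=\{a\}$ and $F_2\equiv\{0\}$, with zero base points, $h=y_1=1$ and
$y_2=0$. Both graphs are lines, and subregularity holds with $\mu=1$ (replace $c$
by $2a$). The left side of (ii) is $\{u\}$, whereas $D_B^2H((0,0),(2,1))(u)$ is
empty.
\end{rmk}

\begin{rmk}\label{equiv}
Lemma \ref{exact} is only a rewording of the hypothesis. Suppose that
subregularity fails, and put $N=M\cap g^{-1}(0)$. There are $w_n\in M$ with
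$w_n\to\ow$ and $d(w_n,N)>n\|g(w_n)\|$. For $t_n=d(w_n,N)^{1/2}$ we have
$(t_n)\downarrow0$ and $g(w_n)=o(t_n^2)$, while $\|w_n'-w_n\|\ge t_n^2$ for every
$w_n'\in N$. So the conclusion of the lemma fails too.
\end{rmk}

\section{Derivatives of perturbation maps}

Theorems 4.1 and 4.3 of \cite{DS} need no further argument with sequences. We
state them at second order. By (\ref{zero}), zero directions give the first order
versions.

Let $F,K:X\times Y\rightrightarrows Z$ and
$G(x,z)=\{y\in Y\mid z\in F(x,y)+K(x,y)\}$.

\begin{cor}\label{pert}
Let $\op=(\ox,\oy)$, $\oz_1\in F(\op)$, $\oz_2\in K(\op)$,
$h=(x_1,y_1)\in X\times Y$ and $z_1,z_2\in Z$. Assume that
$(p,z,p',z')\mapsto p-p'$ is metrically subregular at
$((\op,\oz_1,\op,\oz_2),0)$ with respect to $\Gr F\times\Gr K$. Assume also that
$F$ or $K$ is second order proto-differentiable at the point and in the direction
displayed below. Then
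\[
w\in D_B^2F((\op,\oz_1),(h,z_1))(u,v)+D_B^2K((\op,\oz_2),(h,z_2))(u,v)
\]
implies
\[
v\in D_B^2G((\ox,\oz_1+\oz_2,\oy),(x_1,z_1+z_2,y_1))(u,w).
\]
\end{cor}

\begin{proof}
Apply Theorem \ref{sum} to $F$ and $K$, with $f$ the identity of $X\times Y$. The
set $\Gr G$ is $\Gr(F+K)$ with its last two coordinates interchanged.
\end{proof}

Proto-differentiability is used in the proof of \cite[Theorem 4.1(i)]{DS}, but it
is missing from the statement in the arXiv version. It cannot be omitted.

\begin{examp}
Let $X=Y=\mathbb{R}$, $Z=\mathbb{R}^2$ and
$P=\{0\}\cup\{4^{-m}\mid m\in\mathbb{N}\}$. Take $F\equiv P\times\{0\}$ and
$K\equiv\{0\}\times P$, with zero base points. The graphs are closed, and
subregularity holds with $\mu=1$ (replace $p'$ by $p$). The steps $t_n=4^{-n}$
and $t_n=4^{-n}/2$ show, respectively, that $(1,0)\in D_BF(\op,0)(0,0)$ and
$(0,2)\in D_BK(\op,0)(0,0)$. But $(1,2)\notin T_B(P\times P,0)$, because
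quotients of nonzero elements of $P$ are integer powers of $4$ and cannot tend to
$2$. Since $\Gr G=X\times(P\times P)\times Y$, the set $D_BG(0,0,0)(0,(1,2))$ is
empty.
\end{examp}

Next let $f:X\times Y\to Z$, $D\subset Y$, $E\subset Z$ and
$\Phi(x)=\{y\in D\mid f(x,y)\in E\}$.

\begin{cor}
Let $\op=(\ox,\oy)\in\Gr\Phi$ and $h=(x_1,y_1)$. Let $f$ be Fr\'echet
differentiable at $\op$, twice if $h\neq0$, and define $A$ and $q$ by (\ref{Aq})
at $\op$. Assume that $(p,z)\mapsto f(p)-z$ is metrically subregular at
$((\op,f(\op)),0)$ with respect to $(X\times D)\times E$. If one of the two
Bouligand tangent sets below equals its Ursescu counterpart, then for every
$u\in X$,
\[
D_B^2\Phi(\op,h)(u)
=\{v\in T_B^2(D,\oy,y_1)\mid A(u,v)+q\in T_B^2(E,f(\op),Ah)\}.
\]
\end{cor}

\begin{proof}
We have $\Gr\Phi=(X\times D)\cap f^{-1}(E)$ and, from the definition,
$T_\ast^2(X\times D,\op,h)=X\times T_\ast^2(D,\oy,y_1)$. Theorem \ref{sets} gives
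the inclusion $\supset$, and Lemma \ref{taylor} gives $\subset$.
\end{proof}

\section{Concluding remarks}

Each of Theorems \ref{sets} and \ref{sum} follows from one use of Taylor's
formula and one use of the subregularity hypothesis, in the equivalent form of
Lemma \ref{exact} (see Remark \ref{equiv}). Compared with \cite{DS}, the proof of
the sum rule does without the auxiliary description of the graph, the product
rule, the linear image rule, the inverse image theorem and the transfer of
subregularity to an augmented map. Neither theorem needs a separate proof for
each order. Compared with the method of \cite{GYZ}, there are no limits of sets
or of rescaled distance functions, and the set $D$ and the Ursescu relations are
covered by the same lines.

The hypotheses that remain are weaker than those of \cite{DS}: the spaces need
not be complete, the sets and graphs need not be closed, and the derivatives of
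$f$ need not be continuous. The conclusions are also somewhat stronger. The second
order Ursescu relation is an equality, and the second order sum rule holds for
nonlinear $f$, with the additional term $q$.

\end{document}
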